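\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GB}{\hat G_n^{\mathrm B}}
\newcommand{\pB}{\hat p_n^{\mathrm B}}

\title{A short proof of the Bayes and maximum likelihood rates\\ for $L^1$-Wasserstein deconvolution of Laplace mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on the real line is to be estimated from a sample observed with additive Laplace noise. Scricciolo (2018) showed that the Dirichlet process Bayes estimator and the maximum likelihood estimator converge, and hence merge, in the $L^1$-Wasserstein metric at rate $n^{-1/8}$, up to logarithmic factors. We give an elementary proof which treats both estimators through one likelihood inequality. The inequality is obtained by expanding a log-density ratio in a cosine series and completing the square in each coefficient. No entropy estimate, chaining, sieve or test is used. Assuming only a finite sixth moment of the mixing distribution, we obtain the Hellinger rates $(\log n/n)^{3/8}$ for Bayes and $n^{-3/8}$ for maximum likelihood. Their square roots are rates in the Wasserstein metric. The hypotheses are thus weaker, and the conclusions stronger, than in the original theorem.
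\end{abstract}

\section{Introduction}

Let $X=Y+Z$, where $Y$ has an unknown distribution $G_0$ and $Z$ is independent of $Y$ with the Laplace density $f(z)=e^{-|z|}/2$. For a probability measure $G$ on $\R$, put
\[
p_G(x):=\int f(x-y)\dd G(y).
\]
The law $P_0$ of $X$ has density $p_0:=p_{G_0}$. Given independent copies $X_1,\dots,X_n$ of $X$, two natural estimators of $G_0$ are the posterior mean $\GB$ under a Dirichlet process prior and the maximum likelihood estimator (MLE) $\hat G_n$.

Wasserstein rates for the posterior were first obtained by Nguyen (2013) and Gao and van der Vaart (2016), for compactly supported $G_0$. Scricciolo (2018) allowed unbounded support and also treated the MLE. Her main theorem, which consists of her Proposition~3, Corollary~2 and Proposition~5, states that
\begin{equation}\label{eq:old}
\begin{gathered}
W_1(\GB,G_0)=O_{\mathbf P}(n^{-1/8}\log^{2/3}n),\qquad
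W_1(\hat G_n,G_0)=O_{\mathbf P}(n^{-1/8}\log^{13/24}n),\\
W_1(\GB,\hat G_n)=O_{\mathbf P}(n^{-1/8}\log^{2/3}n).
\end{gathered}
\end{equation}
It assumes exponential or lighter tails for $G_0$, together with conditions on the moment generating functions of the estimators. The proof first derives Hellinger rates close to $n^{-3/8}$ for the mixture density, and then applies an inversion inequality.

Later work has improved the second step. Rousseau and Scricciolo (2021, 2024) proved a sharper inversion inequality, and noted in the first of these papers that it gives the Bayes estimator the rate $n^{-3/16}$, up to logarithms. Xiong \emph{et al.} (2026) adapted it to obtain $n^{-3/16}\log^{1/2}n$ for the MLE on a compact interval. Bariletto \emph{et al.} (2026) used the differential equation satisfied by the kernel to invert without logarithmic loss, again under compact support.

The first step is the harder one, and the existing proofs of the $n^{-3/8}$ rates that we know rest on two separate bodies of theory. For the posterior, they combine moment matching, entropy estimates and the test-based theorem of Ghosal \emph{et al.} (2000). For the MLE, they combine the bound of Ball and Pajor (1990) on the entropy of convex hulls with the chaining-based theorem of van de Geer (1996).

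In this note we replace both by the inequality
\[
\frac1n\sum_{i=1}^n\log\frac{p_G}{p_0}(X_i)\le-\frac1{16}h^2(p_G,p_0)+R_n\quad\text{for all }G,
\qquad \E R_n\lesssim n^{-3/4},
\]
where $h$ is the Hellinger distance and $R_n$ is an explicit series that does not depend on $G$. The only stochastic estimate in its proof is the variance of a sample mean. The rate for the MLE follows at once. The rate for the posterior follows by Jensen's inequality from a lower bound on the marginal likelihood, which we read off from the moments of the Dirichlet distribution. Inversion is done with one difference quotient. Our only assumption on $G_0$ is
\begin{equation}\label{eq:mom}
\int y^6\dd G_0(y)<\infty .
\end{equation}

Several ingredients are borrowed. Passing to the average $(p_G+p_0)/2$ is a device of Birg\'e and Massart (1993) and van de Geer (1993). Uniform likelihood inequalities were derived from bracketing entropy by Wong and Shen (1995) and applied to posteriors by Shen and Wasserman (2001). Our coefficientwise bound is the hyperrectangle calculation of Donoho \emph{et al.} (1990), applied to an offset process as in Liang \emph{et al.} (2015). The link between quadratic Fourier decay and the exponent $3/8$ was pointed out by Gao and van der Vaart (2016). The treatment of the marginal likelihood follows the universal coding arguments of Krichevsky and Trofimov (1981) and Barron (1998). Our contribution is to combine these into a direct proof. The exponents $3/8$ and $3/16$ are not new.

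\medskip
\noindent\emph{Organization.}
Sect.~\ref{sec:bayes} treats the Bayes estimator, Sect.~\ref{sec:mle} the MLE and Sect.~\ref{sec:merge} their merging. Sect.~\ref{sec:final} contains closing comments. The four lemmas used are proved in Appendices A--D.

\medskip
\noindent\emph{Notation.}
\begin{itemize}
\item[--] Throughout, $n\ge2$. The constant implied by $\lesssim$ depends at most on the moment in \eqref{eq:mom}, on the base measure $\alpha$ of Sect.~\ref{sec:bayes} and on the set $\mathscr Y$ of Sect.~\ref{sec:mle}.
\item[--] $\E$ is expectation under $P_0^n$, $\Pn$ is the empirical measure, and $Pg:=\int g\dd P$. We identify $G$ with its distribution function and write $\mu_2(G):=\int y^2\dd G(y)$ and $f_y:=f(\cdot-y)$.
\item[--] For densities $p,q$, let $h(p,q):=\|\sqrt p-\sqrt q\|_2$ and $\KL(p\|q):=\int p\log(p/q)$. Both $h^2$ and $\KL$ are jointly convex. Factoring $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ gives, for densities bounded by $1/2$,
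\begin{equation}\label{eq:norms}
\|p-q\|_1\le2h(p,q),\qquad\|p-q\|_2\le\sqrt2\,h(p,q).
\end{equation}
\item[--] The $L^1$-Wasserstein distance is used in its classical one-dimensional form $W_1(G,G')=\int|G(y)-G'(y)|\dd y$.
\item[--] $T_n:=\max_i|X_i|$. By \eqref{eq:mom} and Jensen's inequality,
\begin{equation}\label{eq:max}
\E T_n^2\le(n\,\E X_1^6)^{1/3}\lesssim n^{1/3}.
\end{equation}
By the triangle inequality,
\begin{equation}\label{eq:far}
|y|>2T_n+|z|\quad\Longrightarrow\quad f(X_i-y)<f(X_i-z)\ \text{ for all }i\le n.
\end{equation}
\end{itemize}

\section{Rates of convergence for Bayes deconvolution with a Dirichlet process prior}\label{sec:bayes}

Let the prior $\Pi$ on $G$ be the Dirichlet process with finite base measure $\alpha$. We assume that $\alpha$ has a density satisfying
\begin{equation}\label{eq:alpha}
\alpha'(y)\ge c\,e^{-b|y|},\qquad y\in\R,
\end{equation}
for some $b>0$ and $0<c\le1$. The posterior is
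\[
\Pi_n(\mathrm dG):=\frac{\Lambda_n(G)}{D_n}\,\Pi(\mathrm dG),\qquad\text{where}\quad
\Lambda_n(G):=\prod_{i=1}^n\frac{p_G}{p_0}(X_i),\quad D_n:=\int\Lambda_n\dd\Pi .
\]
The Bayes estimators of $G_0$ and $p_0$ are $\GB:=\int G\,\Pi_n(\mathrm dG)$ and $\pB:=\int p_G\,\Pi_n(\mathrm dG)=p_{\GB}$.

\begin{proposition}\label{prop:post}
Assume \eqref{eq:mom} and \eqref{eq:alpha}, and let $d$ be the Hellinger, $L^1$ or $L^2$ distance. Then
\[
\E\int d^2(p_G,p_0)\,\Pi_n(\mathrm dG)\lesssim(\log n/n)^{3/4}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:norms} we may take $d=h$. Lemma~\ref{lem:lik} in Appendix B says that $\Lambda_n(G)\,e^{nh^2(p_G,p_0)/16}\le e^{nR_n}$ for every $G$. Integrating against $\Pi$ and dividing by $D_n$ gives
\[
\int e^{nh^2(p_G,p_0)/16}\,\Pi_n(\mathrm dG)\le e^{nR_n}/D_n .
\]
By Jensen's inequality, $\int h^2(p_G,p_0)\,\Pi_n(\mathrm dG)\le16(R_n-n^{-1}\log D_n)$. Take expectations and apply Lemma~\ref{lem:lik} to the first term and Lemma~\ref{lem:marg} in Appendix C to the second.
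\end{proof}

Since $d^2$ is convex, the bound passes to the posterior mean.

\begin{corollary}\label{cor:bayes}
Under the same assumptions, $\E\,d^2(\pB,p_0)\lesssim(\log n/n)^{3/4}$.
\end{corollary}

To pass to the mixing distribution, a crude bound on its second moment is enough.

\begin{proposition}\label{prop:bayesW}
Assume \eqref{eq:mom}, \eqref{eq:alpha} and $\mu_2(\alpha)<\infty$. Then
\[
\E\,W_1(\GB,G_0)\lesssim(\log n/n)^{3/16}.
\]
\end{proposition}

\begin{proof}
We use the standard fact (Lo 1984) that $\GB$ is a convex combination of the probability measures
\[
\alpha_S(\mathrm dy):=\frac{\ell_S(y)\,\alpha(\mathrm dy)}{\int\ell_S\dd\alpha},\qquad
\ell_S(y):=\prod_{i\in S}f(X_i-y),\qquad S\subseteq\{1,\dots,n\}.
\]
To recall why, note that in the Bayesian model $\GB$ is the law of a new latent variable $Y_{n+1}$ given the data. Given the pattern of ties among $Y_1,\dots,Y_{n+1}$, their distinct values are independent with law $\alpha/\alpha(\R)$. Given both that pattern and the data, $Y_{n+1}$ therefore has law $\alpha_S$ with $S=\{i\le n:Y_i=Y_{n+1}\}$.

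If $|y|>2T_n+1$, then \eqref{eq:far} gives $\ell_S(y)\le\ell_S(z)$ for all $z\in[-1,1]$, so that $\ell_S(y)\,\alpha([-1,1])\le\int\ell_S\dd\alpha$. Hence
\[
\mu_2(\GB)\le\max_S\mu_2(\alpha_S)\le(2T_n+1)^2+\frac{\mu_2(\alpha)}{\alpha([-1,1])}.
\]
By \eqref{eq:max}, $\E\mu_2(\GB)\lesssim n^{1/3}\lesssim(n/\log n)^{3/8}$. In view of Corollary~\ref{cor:bayes}, Lemma~\ref{lem:inv} in Appendix D applies with $\varepsilon_n=(\log n/n)^{3/8}$.
\end{proof}

\begin{remark}\label{rem:bayes}
These statements contain Propositions 1--3 and Corollary 1 of Scricciolo (2018). There $G_0$ has exponential or lighter tails, which gives \eqref{eq:mom}. The density $\alpha'$ is continuous, positive and at least a multiple of $e^{-b|y|^\tau}$ for large $|y|$, with $0<\tau\le1$, which gives \eqref{eq:alpha}. For the Wasserstein rate, $\alpha'$ is proportional to $e^{-b|y|^\tau}$, so $\mu_2(\alpha)<\infty$. As for the conclusions, Proposition~\ref{prop:post} and Markov's inequality give
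\[
\E\,\Pi_n\big(d(p_G,p_0)\ge n^{-3/8}\log^{5/8}n\big)\lesssim(\log n)^{-1/2}\to0,
\]
which is the posterior contraction asserted there. Corollary~\ref{cor:bayes} improves her rate $n^{-3/8}\log^{1/2}n$ for $\pB$, and Proposition~\ref{prop:bayesW} improves the first rate in \eqref{eq:old}.
\end{remark}

\section{Rates of convergence for maximum likelihood estimation and deconvolution}\label{sec:mle}

Let $\mathscr Y\subseteq\R$ be a Borel set with $G_0(\mathscr Y)=1$. An MLE $\hat G_n$ is a maximizer of $\Pn\log p_G$ over the probability measures on $\mathscr Y$, and $\hat p_n:=p_{\hat G_n}$. As in Scricciolo (2018), a measurable maximizer is assumed to exist, and any one may be chosen.

\begin{proposition}\label{prop:mle}
Under \eqref{eq:mom}, $\E\,h^2(\hat p_n,p_0)\lesssim n^{-3/4}$.
\end{proposition}

\begin{proof}
Since $\Pn\log(\hat p_n/p_0)\ge0$, Lemma~\ref{lem:lik} gives $h^2(\hat p_n,p_0)\le16R_n$.
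\end{proof}

\begin{corollary}\label{cor:mleW}
Under \eqref{eq:mom}, $\E\,W_1(\hat G_n,G_0)\lesssim n^{-3/16}$.
\end{corollary}

\begin{proof}
Fix $z\in\mathscr Y$. The MLE puts no mass on $\{y:|y|>2T_n+|z|\}$, because by \eqref{eq:far} moving such mass to $z$ would strictly increase the likelihood. By \eqref{eq:max}, $\E\mu_2(\hat G_n)\lesssim n^{1/3}\le n^{3/8}$. Apply Lemma~\ref{lem:inv} with $\varepsilon_n=n^{-3/8}$.
\end{proof}

\begin{remark}\label{rem:mle}
Corollary 2 of Scricciolo (2018) assumes that $G_0$ has a finite moment generating function near zero. This implies \eqref{eq:mom}, so that result follows from Corollary~\ref{cor:mleW}.
\end{remark}

\begin{remark}
Her intermediate Proposition 4 gives the Hellinger rate $n^{-3/8}\log^{1/8}n$ under the conditions
\[
(a)\ \int_{p_0\le\sigma_n}p_0=O(\sigma_n^2),\qquad
(b)\ \int_{p_0>\sigma_n}1/p_0=O(\log(1/\sigma_n)),
\]
for a nonnegative sequence $\sigma_n=O(n^{-3/8}\log^{1/8}n)$. We use \eqref{eq:mom} instead, because no Laplace mixture satisfies $(a)$ with $\sigma_n>0$. Indeed, for small $\sigma>0$, let $x$ be the largest point with $p_0(x)=\sigma$. Lemma~\ref{lem:basic}(i) gives $\sigma e^{-t}\le p_0(x+t)\le\sigma$ for $t\ge0$, so $\int_{p_0\le\sigma}p_0\ge\sigma$.

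For $\sigma_n=0$ both sides of $(b)$ are infinite. This case cannot be read as imposing no condition, because the rate can then fail. Take $G_0$ Cauchy and $\mathscr Y=\R$. The MLE is supported on the sample points (Xiong \emph{et al.} 2026, Theorem 3.2, applied on $[-2T_n,2T_n]$). Let $t=n^{3/5}$ and let $B$ consist of the points of $[t,2t]$ at distance more than $\log n$ from the sample. Then $\int_B\hat p_n\le1/n$. Only $O_{\mathbf P}(n^{2/5})$ observations exceed $t/2$, so $B$ has length at least $t/2$ with probability tending to one. In that event $P_0(B)$ is of order $1/t$, and $h(\hat p_n,p_0)\ge P_0(B)^{1/2}-n^{-1/2}$ is at least of order $n^{-3/10}$. This remark is not used elsewhere.
\end{remark}

\section{Merging of the Bayes and maximum likelihood estimators}\label{sec:merge}

\begin{proposition}\label{prop:merge}
Assume \eqref{eq:mom}, \eqref{eq:alpha} and $\mu_2(\alpha)<\infty$. Then
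\[
\E\,W_1(\GB,\hat G_n)\lesssim(\log n/n)^{3/16}.
\]
\end{proposition}

\begin{proof}
Combine Proposition~\ref{prop:bayesW} and Corollary~\ref{cor:mleW} by the triangle inequality.
\end{proof}

By Markov's inequality and Remarks~\ref{rem:bayes} and~\ref{rem:mle}, all three assertions in \eqref{eq:old} are now proved under their original hypotheses. The conditions on the moment generating functions of $\GB$ and $\hat G_n$ were not needed.

\section{Final remarks}\label{sec:final}

The bounds above hold for every $n\ge2$, uniformly over mixing distributions with a given bound on the sixth moment. The proof is specific to Laplace noise. In particular, it does not reprove the auxiliary lemmas of Scricciolo (2018), some of which cover other kernels and the metrics $W_p$ with $p>1$. Nor does it decide whether either estimator attains the minimax lower bound $n^{-1/5}$ of Dedecker \emph{et al.} (2015).

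\section*{Appendix A: Regularity of Laplace mixtures}

We record the classical inversion formula $G=F-p'$ and what it implies for $\log p$.

\begin{lemma}\label{lem:basic}
Let $p=p_G$ have distribution function $F$. Then:
\begin{itemize}
\item[(i)] $0<p\le1/2$, and $p(x+t)\le e^{|t|}p(x)$ for all $x,t$;
\item[(ii)] $p(v)-p(u)=\int_u^v\{F(x)-G(x)\}\dd x$ for all $u<v$;
\item[(iii)] the right derivative $s$ of $\log p$ satisfies $|s|\le1$ and has total variation at most $4$ on every interval of length one.
\end{itemize}
\end{lemma}

\begin{proof}
Assertions (i) and (ii) hold by direct computation when $G$ is a point mass, and they are preserved by mixing. By (ii), $s=(F-G)/p$, and by (i), $|s|\le1$. As $1/p$ is locally Lipschitz, the product rule for Stieltjes measures gives
\[
\mathrm ds=(1-s^2)\dd x-p^{-1}\dd G\le\mathrm dx .
\]
So $x-s(x)$ is nondecreasing. It increases by at most $3$ over a unit interval, and therefore $s$ varies by at most $4$ there.
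\end{proof}

\section*{Appendix B: The likelihood inequality}

This section contains the main step. Because $(p_G+p_0)/2$ is again a Laplace mixture, Lemma~\ref{lem:basic} controls the derivative of its logarithm on each unit interval, whatever the tails of $G$.

\begin{lemma}\label{lem:lik}
Under \eqref{eq:mom}, there is a random variable $R_n\ge0$ with $\E R_n\lesssim n^{-3/4}$ such that, for all probability measures $G$ on $\R$ simultaneously,
\[
\Pn\log(p_G/p_0)\le-\tfrac1{16}h^2(p_G,p_0)+R_n .
\]
\end{lemma}

\begin{proof}
Write $p=p_G$, $\bar p=(p+p_0)/2$ and $g=\log(\bar p/p_0)$. Lemma~\ref{lem:basic}, applied to $\bar p$ and $p_0$, shows that $g$ is $2$-Lipschitz, hence in $L^2(P_0)$, and that its right derivative $g'$ has variation at most $8$ on unit intervals.

\smallskip
\noindent\emph{Two bounds on the mean.}
Since $|\sqrt{\bar p}-\sqrt{p_0}|=|p-p_0|/\{2(\sqrt{\bar p}+\sqrt{p_0})\}\ge|\sqrt p-\sqrt{p_0}|/4$,
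\[
P_0g\le2P_0(e^{g/2}-1)=-h^2(\bar p,p_0)\le-\tfrac1{16}h^2(p,p_0).
\]
Since $g\ge-\log2$, Taylor's formula gives $e^g\ge1+g+g^2/4$. As $P_0e^g=1$, we also have $P_0g\le-\frac14P_0g^2$. Now $\bar p\ge\sqrt{pp_0}$ gives $\log(p/p_0)\le2g$. Using each bound on $P_0g$ once,
\begin{equation}\label{eq:offset}
\Pn\log(p/p_0)\le-\tfrac1{16}h^2(p,p_0)+\big\{2(\Pn-P_0)g-\tfrac14P_0g^2\big\}.
\end{equation}

\smallskip
\noindent\emph{Cosine coefficients.}
For $k\in\mathbb Z$, let $I_k=[k,k+1)$ and $w_k=\inf_{I_k}p_0$. Then $w_k\le p_0\le ew_k$ on $I_k$ by Lemma~\ref{lem:basic}(i), and $w_k\le P_0(I_k)\lesssim(1+|k|)^{-6}$ by Markov's inequality. Take the orthonormal basis of $L^2(I_k)$ given by
\[
\varphi_{k0}=\mathbf 1_{I_k},\qquad\varphi_{km}(x)=\sqrt2\cos(\pi m(x-k))\,\mathbf 1_{I_k}(x),\quad m\ge1,
\]
and let $g_{km}=\int g\varphi_{km}\dd x$. For $m\ge1$, integrate by parts twice. The first integration has no boundary terms, so
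\[
|g_{km}|\le\frac{\sqrt2}{(\pi m)^2}\Big\{|g'(k)|+|g'(k+1)|+\int_{(k,k+1]}|\mathrm dg'|\Big\}
\le\frac{12\sqrt2}{(\pi m)^2}\le\frac8{(m+1)^2}.
\]
For $m=0$, the bounds $-\log2\le g\le\log(1/w_k)$ on $I_k$ and $w_k\le1/2$ give $|g_{k0}|\le\log(1/w_k)$. Thus, for every $G$,
\begin{equation}\label{eq:coef}
|g_{km}|\le\frac{L_k}{(m+1)^2}\quad(m\ge0),\qquad L_k:=8+\log(1/w_k).
\end{equation}
In particular, the cosine series converges uniformly on each $I_k$, and its sum is $g$ by continuity. It can be integrated termwise against $\Pn$, and also against $P_0$ because $\sum_kL_kw_k<\infty$.

\smallskip
\noindent\emph{Completing the square.}
Put $\xi_{km}=(\Pn-P_0)\varphi_{km}$. By Parseval's identity, $P_0g^2\ge\sum_{k,m}w_kg_{km}^2$. The term in braces in \eqref{eq:offset} is therefore at most
\[
\sum_{k,m}\Big(2g_{km}\xi_{km}-\frac{w_k}4g_{km}^2\Big)
\le\sum_{k,m}\min\Big\{\frac{4\xi_{km}^2}{w_k},\ \frac{2L_k|\xi_{km}|}{(m+1)^2}\Big\}=:R_n .
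\]
The first entry in the minimum is the maximum of the quadratic, and the second comes from \eqref{eq:coef}. Neither depends on $G$.

Finally, $\E\xi_{km}^2\le P_0\varphi_{km}^2/n\le ew_k/n$, and for $A,B>0$,
\[
\sum_{m\ge0}\min\{A,B/(m+1)^2\}\le\int_0^\infty\min\{A,B/t^2\}\dd t=2\sqrt{AB}.
\]
Bound the mean of each minimum by the minimum of the means, and take $A=4e/n$ and $B=2L_k(ew_k/n)^{1/2}$. This gives
\[
\E R_n\lesssim n^{-3/4}\sum_kL_k^{1/2}w_k^{1/4}\lesssim n^{-3/4}\sum_kw_k^{1/5}
\lesssim n^{-3/4}\sum_k(1+|k|)^{-6/5}\lesssim n^{-3/4}.\qedhere
\]
\end{proof}

\section*{Appendix C: A lower bound on the marginal likelihood}

We round $G_0$ to a fixed grid and then compare the marginal likelihood with the likelihood of the rounded mixture.

\begin{lemma}\label{lem:marg}
Under \eqref{eq:mom} and \eqref{eq:alpha}, $-n^{-1}\E\log D_n\lesssim(\log n/n)^{3/4}$.
\end{lemma}

\begin{proof}
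Let $N=\lceil(n/\log n)^{1/4}\rceil$, so that $2\le N\le n$. Consider the symmetric grid $y_j=j/(N-|j|)$, $|j|<N$. Its extreme points are $\pm(N-1)$, and $1+|y_j|=N/(N-|j|)$. For $0\le j\le N-2$,
\begin{equation}\label{eq:mesh}
\frac1N\le y_{j+1}-y_j=\frac N{(N-j)(N-j-1)}\le\frac{2(1+y_j)^2}N .
\end{equation}

\smallskip
\noindent\emph{Rounding.}
Suppose that $y$ lies between consecutive grid points $u<v$, and let $\Delta=v-u$. Let $H_y$ be the distribution on $\{u,v\}$ with mean $y$, and put $q_y=p_{H_y}$ and $r=q_y/f_y$. Then $e^{-\Delta}\le r\le e^\Delta$. If $\Delta\ge1$, this gives $\KL(f_y\|q_y)\le\Delta\le\Delta^3$. If $\Delta<1$, it gives $|r-1|\le2\Delta$ everywhere. Moreover, for $x\notin[u,v]$,
\[
r(x)=\int e^{\pm(z-y)}\dd H_y(z)\in[1,1+\Delta^2],
\]
because $1+t\le e^t\le1+t+t^2$ for $|t|\le1$. Using $\int f_y(r-1)=0$ and $f_y\le1/2$, we obtain
\[
\KL(f_y\|q_y)\le\int f_y\Big(\frac1r-1\Big)=\int f_y\frac{(r-1)^2}r\le e(2\Delta^3+\Delta^4)\le3e\Delta^3 .
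\]
In both cases, \eqref{eq:mesh} gives $\KL(f_y\|q_y)\lesssim(1+|y|)^6/N^3$.

For $|y|>N-1$, let $q_y$ be the Laplace density centred at the nearest grid point. Then $\KL(f_y\|q_y)\le|y|\le(1+|y|)^6/N^3$ as well. The density $q:=\int q_y\dd G_0(y)$ equals $\sum_j\theta_jf_{y_j}$ for some probability vector $(\theta_j)$. By joint convexity and \eqref{eq:mom},
\begin{equation}\label{eq:KL}
\KL(p_0\|q)\le\int\KL(f_y\|q_y)\dd G_0(y)\lesssim N^{-3}.
\end{equation}

\smallskip
\noindent\emph{Dirichlet moments.}
The intervals $A_j=[y_j,y_j+1/n)$ are disjoint by \eqref{eq:mesh}. By \eqref{eq:alpha},
\[
\beta_j:=c\,n^{-2}e^{-b(1+|y_j|)}\le\min\{1,\alpha(A_j)/n\}.
\]
Write $a=\alpha(\R)$ and $(t)_l=t(t+1)\cdots(t+l-1)$, with $(t)_0=1$. Since $(t)_l\ge t\,(l-1)!$ for $l\ge1$, we have $(\alpha(A_j))_l\ge\beta_j\,l!$ for $0\le l\le n$. Also $(a)_n\le n!\prod_{i\le n}(1+a/i)\le n!\,(en)^a$. Put $B_n:=(en)^{-a}\prod_j\beta_j$. For nonnegative integers $n_j$ with sum $n$, the formula for the moments of a Dirichlet distribution gives
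\begin{equation}\label{eq:dir}
\int\prod_jG(A_j)^{n_j}\,\Pi(\mathrm dG)=\frac{\prod_j(\alpha(A_j))_{n_j}}{(a)_n}
\ge B_n\frac{\prod_jn_j!}{n!}\ge B_n\prod_j\theta_j^{n_j}.
\end{equation}
The last step holds because a multinomial probability is at most one. Furthermore,
\[
\log(1/B_n)=a\log(en)+(2N-1)\log(n^2/c)+b\sum_{|j|<N}\frac N{N-|j|}\lesssim N\log n .
\]

For every $G$ we have $p_G\ge e^{-1/n}\sum_jG(A_j)f_{y_j}$. Multiply these inequalities over the sample points, expand the product and apply \eqref{eq:dir} to each term. The result is
\[
\int\prod_{i=1}^np_G(X_i)\,\Pi(\mathrm dG)\ge e^{-1}B_n\prod_{i=1}^nq(X_i).
\]
Divide by $\prod_ip_0(X_i)$, and take logarithms and expectations. By \eqref{eq:KL},
\[
-\frac1n\E\log D_n\le\KL(p_0\|q)+\frac{1+\log(1/B_n)}n\lesssim\frac1{N^3}+\frac{N\log n}n
\lesssim\Big(\frac{\log n}n\Big)^{3/4}.\qedhere
\]
\end{proof}

\section*{Appendix D: Inversion by a difference quotient}

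The square-root dependence in the next lemma is that of Rousseau and Scricciolo (2021, 2024) and Bariletto \emph{et al.} (2026). The proof is the usual argument for Landau--Kolmogorov inequalities, applied to $G=F-p'$.

\begin{lemma}\label{lem:inv}
Let $G$ and $G_0$ have finite second moments, and let $h=h(p_G,p_0)$. Then
\begin{equation}\label{eq:inv}
W_1(G,G_0)\le4\sqrt h+h\,\{2\mu_2(G)+2\mu_2(G_0)+8\}^{1/2}.
\end{equation}
Consequently, if $0<\varepsilon_n\le1$ and random distributions $G_n$ satisfy $\E h^2(p_{G_n},p_0)\lesssim\varepsilon_n^2$ and $\E\mu_2(G_n)\lesssim1/\varepsilon_n$, then $\E W_1(G_n,G_0)\lesssim\varepsilon_n^{1/2}$.
\end{lemma}

\begin{proof}
Let $u=p_G-p_0$ and $U(x)=\int_{-\infty}^xu$. For $\delta>0$, Lemma~\ref{lem:basic}(ii) gives
\[
\frac1\delta\int_0^\delta(G-G_0)(x+t)\dd t=\frac1\delta\int_0^\delta U(x+t)\dd t-\frac{u(x+\delta)-u(x)}\delta .
\]
Every distribution function $H$ satisfies $\|H(\cdot+t)-H\|_1=t$ for $t\ge0$. The left side is therefore within $\delta$ of $G-G_0$ in $L^1$, and by \eqref{eq:norms},
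\[
W_1(G,G_0)\le\delta+\|U\|_1+2\|u\|_1/\delta\le\delta+4h/\delta+\|U\|_1 .
\]
The infimum of $\delta+4h/\delta$ is $4\sqrt h$. Since $\int u=0$, we can bound $|U(x)|$ by $\int_x^\infty|u|$ for $x>0$ and by $\int_{-\infty}^x|u|$ for $x<0$. Fubini's theorem and the Cauchy--Schwarz inequality then give
\[
\|U\|_1\le\int|x|\,|u(x)|\dd x\le h\Big\{2\int x^2(p_G+p_0)\dd x\Big\}^{1/2}.
\]
As $\int x^2p_G\dd x=\mu_2(G)+2$, this proves \eqref{eq:inv}. For the last assertion, take expectations in \eqref{eq:inv}, and apply Jensen's inequality to the first term and the Cauchy--Schwarz inequality to the second.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ball K, Pajor A (1990) The entropy of convex bodies with ``few'' extreme points. In: Geometry of Banach Spaces. Cambridge University Press, 25--32.

Bariletto N, Le D, Rinaldo A, Ho N (2026) Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

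Barron AR (1998) Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In: Bayesian Statistics 6. Oxford University Press, 27--52.

Birg\'e L, Massart P (1993) Rates of convergence for minimum contrast estimators. Probab Theory Relat Fields 97:113--150.

Dedecker J, Fischer A, Michel B (2015) Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. Electron J Stat 9:234--265.

Donoho DL, Liu RC, MacGibbon B (1990) Minimax risk over hyperrectangles, and implications. Ann Stat 18:1416--1437.

Gao F, van der Vaart A (2016) Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. Electron J Stat 10:608--627.

Ghosal S, Ghosh JK, van der Vaart AW (2000) Convergence rates of posterior distributions. Ann Stat 28:500--531.

Krichevsky RE, Trofimov VK (1981) The performance of universal encoding. IEEE Trans Inf Theory 27:199--207.

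Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: localization through offset Rademacher complexity. In: Proceedings of the 28th Conference on Learning Theory, 1260--1285.

Lo AY (1984) On a class of Bayesian nonparametric estimates: I. Density estimates. Ann Stat 12:351--357.

Nguyen X (2013) Convergence of latent mixing measures in finite and infinite mixture models. Ann Stat 41:370--400.

Rousseau J, Scricciolo C (2021) Wasserstein convergence in Bayesian deconvolution models. arXiv:2111.06846.

Rousseau J, Scricciolo C (2024) Wasserstein convergence in Bayesian and frequentist deconvolution models. Ann Stat 52:1691--1715.

Scricciolo C (2018) Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures. Stat Methods Appl 27:333--362. Results are numbered as in arXiv:1708.05445.

Shen X, Wasserman L (2001) Rates of convergence of posterior distributions. Ann Stat 29:687--714.

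van de Geer S (1993) Hellinger-consistency of certain nonparametric maximum likelihood estimators. Ann Stat 21:14--44.

van de Geer S (1996) Rates of convergence for the maximum likelihood estimator in mixture models. J Nonparametr Stat 6:293--310.

Wong WH, Shen X (1995) Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann Stat 23:339--362.

Xiong Y, Ju NP, Rao V (2026) Statistical properties of nonparametric MLE under Laplace noise. arXiv:2608.25997.

\endgroup
\end{document}
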